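# Completing Any Matrix, Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leveraged sampling completes any $n\times n$ matrix of rank $r$ from about $nr$ entries, provided that its leverage scores are known. Without that knowledge, existing guarantees for noisy data either restrict the matrix or give up a constant fraction of its entries.

We show that almost nothing needs to be given up. For *every* real matrix, $\tilde O(nr/\varepsilon)$ entries, chosen in $O(\log n)$ rounds with no prior information, suffice to compute an approximation of rank $\tilde O(r/\varepsilon)$ whose squared error on all but $n$ of the $n^2$ entries is at most $1+\varepsilon$ times the optimal rank-$r$ error. Neither coherence nor conditioning enters the bound, the noise is arbitrary, and the running time is nearly linear in $n$. More generally, we determine the trade-off between entries read and entries lost, up to logarithmic factors for fixed $\varepsilon$. Any non-adaptive design loses about $n$ times as many entries.

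## 1 Introduction

The classical theory of matrix completion recovers a low-rank matrix from uniformly random entries when its row and column spaces are incoherent (Candès and Recht, 2009; Candès and Tao, 2010). Chen, Bhojanapalli, Sanghavi and Ward (2015) showed that incoherence can be traded for knowledge. Any rank-$r$ matrix is recovered from $O(nr\log^2 n)$ entries if they are sampled according to its leverage scores.

The scores are rarely known, and the matrix is rarely of exactly low rank. Chen et al. proved that the scores can be learned when there is no noise and one side of the matrix is incoherent. For general matrices they proposed to estimate the scores from a pilot sample, and supported this with experiments. This leaves a basic question: *what can adaptive sampling guarantee for a matrix about which nothing is known?*

It may seem that the answer is "nothing", since no method that reads $o(n^2)$ entries can find a single large entry at a random position. But this example only shows that *some* entries must be lost. It does not say how many, or how accurate the others can be.

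**This paper** answers both questions.

1. For any matrix and any $s$, reading $\tilde O\big(\frac r\varepsilon(n+\frac{n^2}{s})\big)$ entries gives a $(1+\varepsilon)$ relative-error approximation outside $s$ entries (Theorem 2 and Corollary 3). At essentially the budget of leveraged sampling, ignorance of the scores therefore costs one entry per row on average. The exceptional set may also be measured by any given distribution on the entries.

2. If the entries are bounded by $\alpha$ and the optimal mean squared error is $\sigma^2$, then $m$ queries give excess error $\tilde O(\sigma^2nr/m+\alpha^2r/m)$ on the *whole* matrix (Corollary 4). For non-adaptive sampling, the second term is necessarily $n$ times larger.

3. The number of queries is optimal up to logarithmic factors for fixed $\varepsilon$. For $s\ge n$ and small rank, so is its dependence on $\varepsilon$. A non-adaptive design needs $\Omega(n^2)$ queries to lose only $n$ entries (Theorem 5).

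The analysis rests on a row-sampling inequality that holds for an *arbitrary* sampling distribution (Lemma 7). We apply it to a capped residual, from which one can sample by probing random entries. A test that reads few entries per row then keeps each new fit from spoiling rows that were already almost correct.

## 2 Related Work

*Passive sampling:* For incoherent matrices, nuclear norm minimization attains the optimal sample size for exact recovery (Hariri, 2026). For bounded entries and independent noise, the mean squared error is of order $(\sigma^2+\alpha^2)nr/m$ up to logarithms (Koltchinskii et al., 2011; Negahban and Wainwright, 2012). The closest assumption-free result is due to Kelner et al. (2023). From about $n^{1+o(1)}r$ random entries, they recover any low-rank matrix to within the noise level on 99% of its rows and columns. This leaves out $\Theta(n^2)$ entries, whereas we leave out $n$.

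*Unknown leverage scores:* Eftekhari et al. (2018) analyze a two-phase scheme for noiseless matrices. Their bound depends on the scores and on the fourth power of the condition number. Krishnamurthy and Singh (2014) obtain exact recovery under one-sided incoherence, and additive error $\varepsilon\|A\|_F$ when every column is flat. Wang and Singh (2018) study column selection under related incoherence conditions, and Ramazanli and Póczos (2020) study exact adaptive completion.

For matrices of rank exactly $r$, the query bound in our theorem is elementary. One probes random entries and performs a step of Gaussian elimination whenever the residual is nonzero, much as in the learning algorithm of Beimel et al. (2000). The difficulty lies in tolerating arbitrary noise, with a sharp constant and in few rounds.

*Sublinear low-rank approximation:* Norm sampling (Frieze et al., 2004) and residual sampling (Deshpande et al., 2006) need row norms, which require a full pass over the matrix. Cross approximation (Bebendorf, 2000) reads few entries but, like every sublinear method, fails on some inputs (Luan et al., 2019). Relative error is attainable for positive semidefinite matrices (Musco and Woodruff, 2017), with $\tilde O(nr/\varepsilon)$ queries (Bakshi et al., 2020). We obtain the same query bound for all matrices, at the price of $n$ exceptional entries and a larger output rank.

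*Tools:* The reweighting in Lemma 7 is a ridge version of the one of Cohen et al. (2015); see also Cohen et al. (2017). Lemma 8 is standard leveraged regression (Drineas et al., 2008), amplified as in Hsu and Sabato (2016). Bhaskara et al. (2019) sample from a capped loss for clustering with outliers. Our fast implementation uses a hashing argument of Musco et al. (2022).

### 2.1 Organization

Section 3 states the results and Section 4 describes the algorithm. The proofs are in the appendices.

## 3 Main Results

An algorithm accesses $A\in\mathbb R^{n\times n}$ by reading entries. A rectangular matrix can be padded with zeros. A *round* is a batch of queries that depends only on the answers from earlier rounds. We work in exact arithmetic and count a singular value decomposition at its usual cost.

Let $A_r$ be a best rank-$r$ approximation of $A$, where $1\le r\le n$, and put
$$\mathrm{OPT}=\|A-A_r\|_F^2 .$$
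The letters $c,C$ denote positive universal constants, and $\tilde O$ hides logarithmic factors.

**Definition 1 (Completion Outside a Set).** A matrix $L$ is an *$\varepsilon$-completion of $A$ outside $S\subseteq[n]^2$* if
$$\sum_{(i,j)\notin S}(A_{ij}-L_{ij})^2\le(1+\varepsilon)\,\mathrm{OPT}.$$

**Theorem 2.** *Let $\pi$ be a given probability distribution on $[n]^2$, let $\varepsilon,\delta\in(0,1]$, and put $N=2n/\delta$. There is a randomized algorithm that, for every $A\in\mathbb R^{n\times n}$, reads at most*
$$C\,\frac r\varepsilon\Big(n+\frac1\delta\Big)\log^4N\tag{1}$$
*entries in $O(\log(2/\delta))$ rounds and, with probability at least $1-N^{-10}$, returns an $\varepsilon$-completion $L$ of $A$ outside a set $S$ with $\pi(S)\le\delta$.*

*The rows of $L$ lie in the span of $O(r\log^2N+r\varepsilon^{-1}\log N)$ rows of $A$. The running time is polynomial in $n,1/\varepsilon,1/\delta$. For uniform $\pi$ it is $(n+1/\delta)\,\mathrm{poly}(r,1/\varepsilon,\log N)$, with $L$ returned in factored form.*

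Taking $\pi$ uniform and $\delta=s/n^2$ gives the following.

**Corollary 3.** *For $1\le s\le n^2$, any matrix can be $\varepsilon$-completed outside $s$ entries with $\tilde O\big(\frac r\varepsilon(n+\frac{n^2}s)\big)$ queries. In particular, $\tilde O(nr/\varepsilon)$ queries suffice for $s=n$.*

Three remarks help to interpret these statements.

**(A)** The algorithm cannot list $S$, which may contain entries it has never seen. It returns a threshold for each entry, and $S$ is the set where the error exceeds the threshold. Membership can therefore be tested with one query. If $\pi$ is the distribution of future requests for entries, a request falls in $S$ with probability at most $\delta$.

**(B)** Suppose $A=M+Z$, where $M$ has rank at most $r$ and $Z$ is arbitrary. Then $\mathrm{OPT}\le\|Z\|_F^2$, so the restriction of $L-M$ to the complement of $S$ has Frobenius norm at most $(2+\varepsilon)\|Z\|_F$. The algorithm is not told the noise level. The leverage scores and singular values of $M$ play no role.

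**(C)** Suppose $A$ has rank at most $r$. Let $d_1$ and $d_2$ be the smallest support sizes of nonzero vectors in its column and row spaces. If $s<d_1d_2$, then $L$ has the same row space as $A$, so reading $r$ more columns recovers $A$ exactly.

To see this, note that the rows of $L$ lie in the row space of $A$. Suppose a nonzero $v$ in that space were orthogonal to all of them. At least $d_1$ rows of $A$ are not orthogonal to $v$, and each differs from the corresponding row of $L$ in at least $d_2$ places. This contradicts $s<d_1d_2$.

If the normalized row and column leverage scores are at most $\mu$ and $\nu$, then $d_1d_2\ge n^2/(\mu\nu r^2)$. So $\tilde O(nr+\mu\nu r^3)$ queries suffice for exact recovery.

### 3.1 Completion of Bounded Matrices

A bound on the entries limits the harm that the exceptional set can do.

**Corollary 4.** *Suppose $|A_{ij}|\le\alpha$ for a known $\alpha$, and let $\sigma^2=\mathrm{OPT}/n^2$. For every $m\ge Cnr\log^4(2n)$, there is an algorithm that reads at most $m$ entries and, with probability at least $1-n^{-10}$, returns $F$ with*
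$$\frac1{n^2}\|A-F\|_F^2\le\sigma^2+C\Big(\sigma^2\frac{nr}m+\alpha^2\frac rm\Big)\log^4(2n).$$

Thus the last term is negligible unless $\alpha$ exceeds the noise level $\sigma$ by a factor of $\sqrt n$. Under passive sampling, the corresponding term dominates the excess error as soon as $\alpha>\sigma$.

### 3.2 Necessity of the Exceptions and of Adaptivity

The following lower bounds allow unlimited computation and an output of any rank.

**Theorem 5.** *Let $s\le n^2/20$. Suppose an algorithm reads at most $m$ entries and, for every $A$, returns with probability at least $2/3$ an $\varepsilon$-completion outside some set of at most $s$ entries.*

1. *If $s\ge r$, then $m\ge c\,r(n+n^2/s)$.*
2. *If $\varepsilon\le1/720$, $r\le\varepsilon^2n$ and $s\le\varepsilon n^2$, then $m\ge c\,nr/\varepsilon$.*
3. *If the algorithm is non-adaptive and $s\ge nr$, then $m\ge c\,rn^3/s$.*

For fixed $\varepsilon$, the query complexity is therefore $\tilde\Theta(nr+rn^2/s)$. The instances in parts 1 and 3 can also be filled with random signs $\pm\alpha$. For $Cnr\le m\le cn^2$, they then force expected mean squared error $\Omega(\alpha^2r/m)$ for adaptive algorithms and $\Omega(\alpha^2nr/m)$ for non-adaptive ones, although $\sigma=0$.

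Some gaps remain. Our output has rank $\tilde O(r/\varepsilon)$ rather than $r$. For $s<n$, the upper and lower bounds can differ by a factor of $1/\varepsilon$. We have not optimized constants or logarithms, and we do not know whether $\log n$ rounds are needed.

## 4 A Multi-Phase Sampling Procedure

Each phase resembles the procedure of Chen et al. for matrices with one incoherent side. It reads some rows, computes the leverage scores of a subspace of their span, and samples according to those scores. The new features are how the rows are chosen and how the phases are combined.

Let $a_i$ and $L_i$ be the $i$-th rows of $A$ and of the current estimate $L$, viewed as vectors. The algorithm maintains a *scale* $\omega\ge0$. Define
$$f_{ij}(z)=\min\Big\{\frac{|z|}{\sqrt\omega},\sqrt{\frac{\pi_{ij}}\delta}\Big\},\qquad \ell_i(u)=\sum_jf_{ij}(A_{ij}-u_j)^2,\qquad\Lambda=\sum_i\ell_i(L_i).$$
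For $\omega=0$ we set $f_{ij}(z)=\sqrt{\pi_{ij}/\delta}\;\mathbb I(z\ne0)$. Each $f_{ij}$ is even and subadditive, and it does not increase when $\omega$ increases. Always $\Lambda\le1/\delta$. The *score* of row $i$ is
$$g_i=\ell_i(L_i)+\sum_j\pi_{ij},\qquad\text{so that}\qquad G:=\sum_ig_i=1+\Lambda .$$
The scores are unknown, but $g_i$ can be computed once row $i$ has been read. We use three subroutines.

**Draw$(k)$.** Sample $(i,j)$ from $\pi$, read $A_{ij}$, and accept $i$ with probability $\frac\delta2\big(1+f_{ij}(A_{ij}-L_{ij})^2/\pi_{ij}\big)$. Make $\lceil8k/\delta\rceil$ such trials and read the first $k$ accepted rows in full, counting repetitions. Abort if fewer than $k$ trials accept.

**Fit$(V,k)$.** Here $V\subseteq\mathbb R^n$ is a subspace of dimension at most $k$. Read $O(k\log^2N)$ columns, sampled according to the leverage scores of $V$, and use least squares to compute a candidate $u_i\in V$ for every row. The details are in Section A.1.2.

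**Choose$(i,u_i,\eta)$.** Let $\gamma_j=f_{ij}(L_{ij}-u_{ij})$, which requires no queries. If $\gamma=0$, keep $L_i$. Otherwise sample $\lceil C\eta^{-1}\log N\rceil$ indices $j$ with probabilities proportional to $\gamma_j^2$, and average the values
$$\min\big\{f_{ij}(A_{ij}-L_{ij})/\gamma_j,\ 2/\eta\big\}.$$
Replace $L_i$ by $u_i$ if the average is at least $1/4$.

Below, $C_1$ is the constant of Lemma 7, and $C$ is sufficiently large in terms of $C_1$.

> **Algorithm 1: Multi-phase sampling for an arbitrary matrix**
>
> **Input:** $\pi$, $r$, $\varepsilon\le1$, $\delta\le1/100$, and an initial scale $\omega_0\ge0$. Set $L=0$, $\omega=\omega_0$ and $N=2n/\delta$.
>
> **Step 1 (coarse phases).** Let $k=\lceil Cr\log N\rceil$. Repeat $T=\lceil\log_2(1/\delta)\rceil$ times:
>
> 1. Run Draw$(2k)$. Let $V$ be the span of the first $k$ rows, and run Fit$(V,k)$.
> 2. Compute $\|a_i-u_i\|^2/g_i$ for the other $k$ rows. Let $\theta\ge0$ be the least number exceeded by at most $k/500$ of these ratios. Set $\omega\leftarrow\max\{\omega,8\theta\}$.
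> 3. At the new scale, run Choose$(i,u_i,1/8)$ for every $i$.
>
> **Step 2 (fine phase, skipped if $\omega=0$).** Let $k=\lceil Cr\varepsilon^{-1}\log N\rceil$.
>
> 1. Run Draw$(k)$ and form the $k\times n$ matrix with rows $a_i/\sqrt{g_i}$. Let $V$ be the span of its right singular vectors with squared singular value above $162\,C_1\omega\log N$.
> 2. Run Fit$(V,k)$, and then Choose$(i,u_i,\varepsilon/6)$ for every $i$.
>
> **Output:** $L$ and $\omega$.

The cap makes the initial loss at most $1/\delta$, however large $A$ is. Each coarse phase roughly halves the loss, so the number of phases does not depend on a condition number. The scale is approached from below and is never raised above a constant multiple of OPT.

The subroutine Choose guards against rows with a huge entry. If the regression reads such an entry, it may spread the error over the entire row and turn one exception into $n$. In that case the row keeps its earlier estimate.

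## Appendix A. Proof of Theorem 2

We first state a guarantee for Algorithm 1 that implies the theorem. We deduce it from three lemmas, which are proved in Section A.1. Section A.2 treats the running time.

Throughout, *w.h.p.* means with probability at least $1-N^{-20}$, conditionally on the earlier steps. We use $O(n(T+1))$ such events, and $N\ge200n$ in Algorithm 1. They therefore hold together with probability at least $1-N^{-10}$.

**Proposition 6.** *With probability at least $1-N^{-10}$, the output of Algorithm 1 satisfies*
$$\omega_0\le\omega\le\max\{\omega_0,\,32000\,\mathrm{OPT}\},\qquad\Lambda\le162,\qquad\omega\Lambda\le\mathrm{OPT}+\varepsilon\omega .$$

**Deducing the Theorem.** Let $S=\{(i,j):(A_{ij}-L_{ij})^2>\omega\pi_{ij}/\delta\}$. An entry in $S$ contributes $\pi_{ij}/\delta$ to $\Lambda$. The squared error of an entry outside $S$ is $\omega$ times its contribution to $\Lambda$. Hence $\pi(S)\le162\delta$, and the squared error outside $S$ is at most $\mathrm{OPT}+\varepsilon\omega$. The accuracy claim follows by running the algorithm with parameters $\varepsilon/32000$, $\delta/162$ and $\omega_0=0$.

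A phase takes four rounds: probes, rows, columns, and the queries of Choose. It reads $O(k/\delta+nk\log^2N+n\eta^{-1}\log N)$ entries. The values of $k$ over all phases add up to $O(r\log^2N+r\varepsilon^{-1}\log N)$. This gives (1), the number of rounds, and the bound on the span.

**Three Lemmas.** The first lemma is the core of the proof. The usual analysis of row sampling needs a distribution that dominates row norms or leverage scores. Here the distribution is arbitrary, and a row may be abandoned at a price proportional to its probability. The lemma also pays for the dimension of the subspace, which is what gives the dependence $1/\varepsilon$ in (1).

**Lemma 7.** *Let $C_1$ be a sufficiently large constant. Fix a probability vector $x$ on $[n]$, a number $H>0$ and an integer $k\ge1$, and put $\lambda=C_1H\log N/k$. Draw $i_1,\dots,i_k$ independently from $x$, and let $R$ have rows $a_{i_t}/\sqrt{kx_{i_t}}$. Let $V$ be the span of the right singular vectors of $R$ with squared singular value above $2\lambda$. Then w.h.p.*
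$$\sum_i\min\{\operatorname{dist}(a_i,V)^2,\,Hx_i\}+\frac Hk\dim V\le\mathrm{OPT}+7r\lambda .$$

**Lemma 8.** *If $d=\dim V\le k$, then w.h.p. Fit$(V,k)$ returns vectors satisfying $\|a_i-u_i\|^2\le(1+d/k)\operatorname{dist}(a_i,V)^2$ for all $i$.*

**Lemma 9.** *For $\eta\in(0,1]$, w.h.p. the row $L_i'$ left by Choose$(i,u_i,\eta)$ satisfies*
$$\ell_i(L_i')\le\min\{81\,\ell_i(L_i),\ \ell_i(u_i)+\eta\,\ell_i(L_i)\}.$$

We now prove Proposition 6. Fix a phase. Let $g_i$ and $G$ denote their values at its start, and put $x=g/G$ and $\rho_i=\|a_i-u_i\|^2$. Rows with $g_i=0$ always have zero loss and can be ignored.

One trial of Draw accepts row $i$ with probability $\delta g_i/2$, and $G\ge1$. By the Chernoff bound, Draw does not abort w.h.p. The rows it returns are independent samples from $x$. Since the scale never decreases, $\ell_i(L_i)\le g_i$ when Choose is called. Lemma 9 therefore bounds the loss $\Lambda'$ at the end of the phase:
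$$\Lambda'\le\sum_i\min\{\ell_i(u_i),\,81g_i\}+\eta G.\tag{2}$$

**The Coarse Phases Reduce the Loss.** The last $k$ rows are independent of the candidates $u_i$. By the Dvoretzky–Kiefer–Wolfowitz inequality, w.h.p. the empirical distribution function of their ratios $\rho_i/g_i$ is everywhere within $1/1000$ of the true one.

In particular, the rows with $\rho_i>\theta g_i$ have $x$-measure at most $3/1000$. Every other row has $\ell_i(u_i)\le g_i/8$, because the new scale is at least $8\theta$. (If that scale is zero, such a row has $\rho_i=0$.) By (2),
$$\Lambda'\le\frac G8+\frac{243}{1000}G+\frac G8\le\frac{1+\Lambda}2 .$$
Initially $\Lambda\le1/\delta$, so $\Lambda\le2$ after $T$ phases.

**The Scale Stays Bounded.** Fix any $\Delta>\mathrm{OPT}$. Apply Lemma 7 with $H=2000\Delta$ to the first $k$ rows of a coarse phase. The subspace in the lemma is contained in their span. Together with Lemma 8, this gives
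$$\sum_i\min\{\rho_i/2,\,Hx_i\}\le\Delta+\frac{7C_1rH\log N}k\le\frac H{1000}.$$
Since $g_i\ge x_i$, the rows with $\rho_i/g_i>2H$ have $x$-measure at most $1/1000$. Their empirical frequency is then at most $1/500$, so $\theta\le2H=4000\Delta$.

Neither the algorithm nor the bound on the failure probability depends on $\Delta$. Letting $\Delta$ decrease to OPT shows that $\theta\le4000\,\mathrm{OPT}$ with the same probability bound. This proves the first assertion of the proposition.

**The Fine Phase.** If $\omega=0$ after Step 1, the other two assertions already hold. Otherwise, Lemma 9 gives $\Lambda'\le81\cdot2=162$.

Take $H=81\omega G$ in Lemma 7. The matrix $R$ is $\sqrt{G/k}$ times the matrix formed in Step 2, and $2\lambda=(G/k)\cdot162\,C_1\omega\log N$. So the algorithm computes exactly the subspace $V$ of the lemma, without knowing $G$. By Lemma 8,
$$\min\{\rho_i,Hx_i\}\le\min\{\operatorname{dist}(a_i,V)^2,Hx_i\}+\frac{\dim V}kHx_i .$$
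Multiply (2) by $\omega$, and use $\omega\ell_i(u_i)\le\rho_i$ and $81\omega g_i=Hx_i$. Lemma 7 then yields
$$\omega\Lambda'\le\sum_i\min\{\rho_i,Hx_i\}+\frac{\varepsilon\omega G}6\le\mathrm{OPT}+7r\lambda+\frac{\varepsilon\omega G}6 .$$
Since $G\le3$ and $C$ is large, each of the last two terms is at most $\varepsilon\omega/2$. This proves Proposition 6. ∎

### A.1 Proofs of the Technical Lemmas

#### A.1.1 Proof of Lemma 7

Delete the rows with $x_i=0$. They contribute nothing to the left side, and deleting them does not increase OPT. Write $h_i=Hx_i$ and $h(B)=\sum_{i\in B}h_i$.

*Reweighting.* For a vector $w$ of row weights in $[0,1]$, put $K(w)=\lambda I+\sum_iw_ia_ia_i^\top$. Consider the constraints
$$w_i\,a_i^\top K(w)^{-1}a_i\le6h_i/\lambda\quad\text{for all }i.\tag{3}$$
They define a compact set that contains $0$. Choose $w$ in this set to maximize $\sum_iw_i$, and let $K=K(w)$ and $B=\{i:w_i<1\}$. Increasing one weight can only relax the other constraints. Hence (3) is an equality for every $i\in B$.

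Let $X$ have rows $\sqrt{w_i}\,a_i$, and let $Y=X-X_r$. Since $X$ is obtained by shrinking rows of $A$, we have $\|Y\|_F^2\le\mathrm{OPT}$. Let $\sigma_l$ be the singular values of $X$ and $U$ its matrix of left singular vectors. The left side of (3) equals
$$\sum_lU_{il}^2\frac{\sigma_l^2}{\sigma_l^2+\lambda}\le\sum_{l\le r}U_{il}^2+\frac{\|Y_i\|^2}\lambda .$$
Write $Y_B$ for the rows of $Y$ indexed by $B$. Summing over $B$ gives
$$\|Y_B\|_F^2\ge6h(B)-r\lambda.\tag{4}$$

*Sampling.* Let $\tilde R$ have rows $\tilde R_t=X_{i_t}/\sqrt{kx_{i_t}}$. By (3), each matrix $K^{-1/2}\tilde R_t\tilde R_t^\top K^{-1/2}$ has norm at most $6/(C_1\log N)$. Their expectations add up to $K^{-1/2}X^\top XK^{-1/2}\preceq I$. By Theorem 10,
$$\big|\,\|\tilde Rv\|^2-\|Xv\|^2\big|\le\tfrac12\big(\|Xv\|^2+\lambda\big)\quad\text{for all unit vectors }v.\tag{5}$$
Let $b$ be the number of $t$ with $i_t\in B$. The Chernoff bound gives $b\le2kh(B)/H+C_1\log N$, that is,
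$$Hb/k\le2h(B)+\lambda.\tag{6}$$
For large $C_1$, (5) and (6) hold together w.h.p. The rest of the argument is deterministic.

*The residual.* Let $P$ be the orthogonal projection onto $V$, and let $Q=I-P$. A unit vector $v\perp V$ satisfies $\|\tilde Rv\|^2\le\|Rv\|^2\le2\lambda$, so (5) gives $\|Xv\|^2\le5\lambda$. Thus every squared singular value of $X_{B^c}Q$ is at most $5\lambda$.

This matrix differs from $Y_{B^c}Q$ by a matrix of rank at most $r$. Bounding its first $r$ squared singular values by $5\lambda$, and the others by the Eckart–Young theorem, we get
$$\sum_{i\notin B}\operatorname{dist}(a_i,V)^2=\|X_{B^c}Q\|_F^2\le5r\lambda+\|Y_{B^c}Q\|_F^2.\tag{7}$$

*The dimension.* Let $V'$ consist of the vectors in $V$ that are orthogonal to the rows of $X_r$ and to the sampled rows with index in $B$. With $d'=\dim V'$, we have $\dim V\le d'+r+b$.

A unit vector $v\in V'$ satisfies $\|\tilde Rv\|^2=\|Rv\|^2>2\lambda$. By (5), $\|Yv\|^2=\|Xv\|^2\ge\lambda$. Hence $\|YP\|_F^2\ge\lambda d'$. Together with (4), this gives
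$$\|Y_{B^c}Q\|_F^2\le\|Y\|_F^2-\max\{\|Y_B\|_F^2,\|YP\|_F^2\}\le\mathrm{OPT}-3h(B)+\frac{r\lambda}2-\frac{\lambda d'}2.\tag{8}$$

*Conclusion.* Since $H/k\le\lambda/2$, inequality (6) gives
$$\frac Hk\dim V\le\frac{\lambda(d'+r)}2+2h(B)+\lambda .$$
Add this to (7), apply (8), and charge $h(B)$ for the rows in $B$. The terms in $h(B)$ and $d'$ cancel. What remains is $\mathrm{OPT}+6r\lambda+\lambda\le\mathrm{OPT}+7r\lambda$. ∎

#### A.1.2 Proof of Lemma 8

If $d=0$, take $u_i=0$. Otherwise let $\Phi\in\mathbb R^{n\times d}$ be an orthonormal basis of $V$, and let $p_j=\|\Phi^\top e_j\|^2/d$. Sample $q=\lceil Ck\log N\rceil$ columns $j_1,\dots,j_q$ independently from $p$. Put $D=\sum_te_{j_t}e_{j_t}^\top/(qp_{j_t})$, and estimate $\Phi^\top a_i$ by
$$y_i=(\Phi^\top D\Phi)^\dagger\Phi^\top Da_i .$$

Let $z_i=a_i-\Phi\Phi^\top a_i$. The vector $\Phi^\top Dz_i$ is a sum of independent mean-zero terms, so $\mathbb E\|\Phi^\top Dz_i\|^2\le d\|z_i\|^2/q$. By Theorem 10, $\Phi^\top D\Phi\succeq I/2$ with probability at least $0.95$. In that case $y_i-\Phi^\top a_i=(\Phi^\top D\Phi)^{-1}\Phi^\top Dz_i$. By Markov's inequality, with probability at least $0.9$,
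$$\|y_i-\Phi^\top a_i\|\le\tau_i:=\sqrt{80d/q}\,\|z_i\| .$$

Repeat this independently $\lceil C\log N\rceil$ times. W.h.p., for every $i$, more than half of the estimates lie within $\tau_i$ of $\Phi^\top a_i$. Among all balls that are centered at an estimate and contain more than half of the estimates, take a smallest one, and call its center $\hat y_i$. This ball has radius at most $2\tau_i$ and contains an accurate estimate. So $\|\hat y_i-\Phi^\top a_i\|\le3\tau_i$.

Return $u_i=\Phi\hat y_i$. Then $\|a_i-u_i\|^2\le(1+720d/q)\|z_i\|^2$, and $q\ge720k$. ∎

#### A.1.3 Proof of Lemma 9

Let $\beta_j=f_{ij}(A_{ij}-L_{ij})$ and $\beta_j'=f_{ij}(A_{ij}-u_{ij})$. Then $\ell_i(L_i)=\|\beta\|^2$ and $\ell_i(u_i)=\|\beta'\|^2$. Subadditivity gives
$$|\beta_j-\gamma_j|\le\beta_j'\le\beta_j+\gamma_j .$$
If $\gamma=0$, the two losses are equal and there is nothing to prove. Otherwise the values averaged by Choose lie in $[0,2/\eta]$ and have mean
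$$\zeta=\|\gamma\|^{-2}\sum_j\min\{\beta_j\gamma_j,\ 2\gamma_j^2/\eta\}.$$
By the multiplicative Chernoff bound, w.h.p. the row is replaced only if $\zeta\ge1/8$, and is kept only if $\zeta\le1/2$.

Suppose the row is replaced. Then $\|\gamma\|^2/8\le\langle\beta,\gamma\rangle\le\|\beta\|\|\gamma\|$. Hence $\|\beta'\|\le\|\beta\|+\|\gamma\|\le9\|\beta\|$, and both bounds hold.

Suppose it is kept. Whenever $\beta_j>2\gamma_j/\eta$, we have $\beta_j\gamma_j\le\eta\beta_j^2/2$. Therefore $\langle\beta,\gamma\rangle\le\zeta\|\gamma\|^2+\eta\|\beta\|^2/2$, and
$$\|\beta'\|^2\ge\|\beta\|^2-2\langle\beta,\gamma\rangle+\|\gamma\|^2\ge(1-\eta)\|\beta\|^2 .$$
Again both bounds hold. ∎

### A.2 Running Time

A direct implementation takes polynomial time. Now let $\pi$ be uniform, so that all $f_{ij}$ equal a single function $f$.

Let $W$ be the sum of the subspaces $V$ computed so far, and let $d=\tilde O(r/\varepsilon)$ be an upper bound on its dimension. Store all estimates and candidates in a basis of $W$, so that an entry can be evaluated in time $O(d)$. Every step then meets the claimed time bound, except for sampling from $\gamma_j^2$ in Choose. Here $\gamma_j=f(y_j)$, where $y=L_i-u_i\in W$. We use rejection sampling with one proposal distribution for all rows.

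For every power of two $J\le n$, hash the columns independently and uniformly into $J$ buckets, and repeat this $\lceil C\log N\rceil$ times. Mark column $j$ at level $J$ if, in some repetition,
$$\max_{y\in W}\ \frac{y_j^2}{\sum_{l\text{ in the bucket of }j}y_l^2}>\frac12,$$
where $0/0=0$. These maxima are leverage scores. They can be computed in time $O(nd^2)$ per repetition, and they add up to at most $d$ in each bucket. So a repetition marks at most $2dJ$ columns.

Let $\kappa_j=4/J$ for the least level $J$ at which $j$ is marked, and let $\kappa_j=4/n$ if it is never marked. Then $\kappa:=\sum_j\kappa_j=O(d\log^2N)$.

We claim that w.h.p. $\gamma_j^2\le\kappa_j\|\gamma\|^2$ for every row and every $j$. We may assume that $\gamma\neq0$ and $t:=\gamma_j^2/\|\gamma\|^2>4/n$. Take the level with $2/t\le J<4/t$. By Markov's inequality, with probability at least $1/2$ the other columns in the bucket of $j$ satisfy $\sum_l\gamma_l^2<\gamma_j^2$. None of them then reaches the cap, so $\sum_ly_l^2<y_j^2$ and $j$ is marked. In that case $\kappa_j\ge4/J>t$. The repetitions and a union bound prove the claim.

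Now draw $j$ with probability $\kappa_j/\kappa$. The variable $\gamma_j^2/\kappa_j$ lies in $[0,\|\gamma\|^2]$ and has mean $\|\gamma\|^2/\kappa$. Thus $O(\kappa\log N)$ draws give, w.h.p., a number $\Gamma\in[\|\gamma\|^2,3\|\gamma\|^2]$. If $\Gamma>0$, accept further draws with probability $\gamma_j^2/(\kappa_j\Gamma)$. The accepted draws have exactly the required distribution, and the acceptance rate is at least $1/(3\kappa)$.

This takes time $\mathrm{poly}(r,1/\varepsilon,\log N)$ per row and makes no additional queries. The proof of Theorem 2 is complete. ∎

## Appendix B. Proof of Corollary 4

Run Algorithm 1 with uniform $\pi$, $\delta=1/(100n)$ and $\omega_0=4\alpha^2n^2\delta\le\alpha^2n$. Take $\varepsilon$ to be a constant multiple of $nr\log^4(2n)/m$, chosen so that at most $m$ entries are read.

Obtain $F$ by clipping the entries of $L$ to $[-\alpha,\alpha]$. Since $\omega\pi_{ij}/\delta\ge4\alpha^2$,
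$$(A_{ij}-F_{ij})^2\le\min\{(A_{ij}-L_{ij})^2,4\alpha^2\}\le\omega f_{ij}(A_{ij}-L_{ij})^2 .$$
Proposition 6 gives $\|A-F\|_F^2\le\omega\Lambda\le\mathrm{OPT}+\varepsilon(32000\,\mathrm{OPT}+\alpha^2n)$. Divide by $n^2$. ∎

## Appendix C. Proof of Theorem 5

In each part we use a random input. Partition the columns into $r$ groups, each of size at least $n/(2r)$. A *segment* is the intersection of a row with a group.

**Part 1.** The inputs below have rank at most $r$, so a successful output has at most $s$ incorrect entries.

First fill each segment with a single value, using independent Gaussians. If $m\le nr/2$, at least $nr/2$ segments are never read. The output is then almost surely wrong on at least $n^2/4>s$ entries. Hence $m>nr/2$.

Next let $a=\lceil4s/r\rceil\le5s/r$, and take $r$ disjoint bands of $\lfloor n/r\rfloor$ rows. Each band contains $J\ge n^2/(40s)$ disjoint rectangular cells with at least $a$ entries each. To obtain them, use pieces of rows of length $a$ if $a\le n$, and blocks of $\lceil a/n\rceil$ whole rows otherwise. In each band, fill one uniformly random cell with a single Gaussian value. All other entries are zero.

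Consider a band whose filled cell has not been found and in which at most $J/2$ cells have been probed. A query there finds the filled cell with probability at most $2/J$. At most $2m/J$ bands ever have more than $J/2$ cells probed. So the expected number of filled cells found is at most $4m/J$.

If $m\le rJ/32$, then with probability at least $3/4$ more than $r/2$ filled cells are missed. This causes more than $ra/2\ge2s$ errors almost surely. Hence $m\ge crn^2/s$.

**Part 2.** We may assume $m\le nr/\varepsilon$. The hypotheses then imply that $m$, $s$ and $n$ are all at most $\varepsilon n^2$.

Let $\xi\in\{\pm1\}^{nr}$ assign independent uniform signs to the segments, and put $\gamma=\sqrt{720\varepsilon}$. Let $M$ equal $\gamma$ times the corresponding sign on each segment, so that $M$ has rank at most $r$. Given $\xi$, let the entries $A_{ij}\in\{\pm1\}$ be independent with means $M_{ij}$.

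Clipping $L$ to $[-1,1]$ does not increase any error, so assume this has been done. On success,
$$\|A-L\|_F^2\le(1+\varepsilon)\|A-M\|_F^2+4s\le\|A-M\|_F^2+8\varepsilon n^2 .$$
We use the identity
$$\|L-M\|_F^2=\|A-L\|_F^2-\|A-M\|_F^2+2\langle A-M,L-M\rangle .$$
The entries that were read contribute at most $8m$ to the last term. Condition on $\xi$, the algorithm's coins and the answers. The unread entries of $A-M$ are then independent and centered, with variance at most $1$. By Chebyshev's inequality, they contribute at most $20n$ with probability at least $24/25$. So $\|L-M\|_F^2\le36\varepsilon n^2$ with probability more than $1/2$.

Estimate each sign by the sign of the average of $L$ over its segment. A wrong sign contributes at least $\gamma^2n/(2r)$ to $\|L-M\|_F^2$. Thus, with probability more than $1/2$, at most $nr/10$ signs are wrong.

A fixed sign vector is this close to $\xi$ with probability at most $e^{-0.32nr}$. By Fano's inequality, the answers must carry at least $0.16nr-\log2$ nats of information about $\xi$. Each answer carries at most $\mathrm{KL}\big(\mathrm{Ber}(\frac{1+\gamma}2)\,\|\,\mathrm{Ber}(\frac12)\big)\le\gamma^2$ nats. Since $n\ge720^2$, we conclude that $m\ge cnr/\varepsilon$.

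**Part 3.** Let $t=\lceil4s/(nr)\rceil\le5s/(nr)$, so that $rt\le n$. Choose $r$ disjoint sets of $t$ rows uniformly at random. Within each set, let all rows equal one Gaussian vector, drawn independently for each set. The remaining rows are zero.

The queried positions are independent of the sets. So the expected number of pairs (set, column) that contain a query is at most $mrt/n$. If $m\le n^2/(8t)$, then with probability at least $3/4$ more than $nr/2$ pairs contain none. This causes more than $nrt/2\ge2s$ errors almost surely. Hence $m>n^2/(8t)\ge rn^3/(40s)$. ∎

## Appendix D. Concentration Inequalities

We use the following special case of the matrix Bernstein inequality.

**Theorem 10** (Tropp, 2012). *Let $Z_1,\dots,Z_k$ be independent positive semidefinite matrices of order at most $n$, with $\|Z_t\|\le\beta$ almost surely and $\sum_t\mathbb EZ_t\preceq I$. Then*
$$\mathbb P\Big(\big\|\textstyle\sum_t(Z_t-\mathbb EZ_t)\big\|\ge\frac12\Big)\le2n\,e^{-1/(10\beta)}.$$

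The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) states that the empirical distribution function of $k$ independent samples is everywhere within $t$ of the true one, with probability at least $1-2e^{-2kt^2}$.
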